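# Sensing Geometry and the Speed of the Consensus-Based Distributed LMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based distributed least mean-square (D-LMS) algorithm has been seen in simulations to converge faster than diffusion LMS at equal communication cost. This paper shows that, when sensors observe only part of the parameter vector, the gain depends on where the informed sensors are. The networks are grids and sufficiently dense random geometric graphs in the unit square, with communication range $r\to0$. Regressors are white and Gaussian, with possibly singular covariances set by position. For a scalar parameter observed in an open region that is not dense in the square, optimally tuned D-LMS forgets a worst-case initial estimate in $\Theta(r^{-1})$ iterations if every billiard trajectory enters the region. It needs $\Theta(r^{-4/3})$ iterations if some trajectory keeps a positive distance from the region. The same exponents hold for vector parameters unless a standing wave escapes all sensors, in which case the time is $\Theta(r^{-2})$. Outside this last case, and over ideal links, D-LMS tracks a random walk with lag error $O(r^{-1})$. If some direction is unobserved on an open set, no algorithm with one exchange per iteration improves on this order, while diffusion LMS with symmetric weights and locally stable step-size has forgetting time and lag error $\Omega(r^{-2})$.

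## 1. Introduction

In a wireless sensor network (WSN) deployed over a wide area, a sensor is often informed about only some components of the quantity being estimated. It must learn the others from sensors many hops away. The speed of an adaptive network then depends on how its algorithm carries information across uninformed territory.

Diffusion LMS [1] carries it by repeated local averaging. The D-LMS algorithm of Mateos, Schizas, and Giannakis [2] also maintains Lagrange multipliers, which need not be transmitted when links are ideal. The analysis in [2] assumes that every sensor has a nonsingular regressor covariance, and establishes stability on a fixed network for small step-sizes. Simulations there, on a random geometric graph in the unit square, show D-LMS converging much faster than diffusion LMS. Towfic and Sayed [3] later allowed singular covariances, and found related primal-dual filters inferior to diffusion in stability range and in stationary steady-state error. For primal-dual dynamics without a penalty term, whether convergence occurs at all depends on the Laplacian eigenvectors [4].

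The mean recursion of D-LMS is an instance of EXTRA [5], which converges linearly even if only the total cost is strongly convex [6]. The sharp general analysis of Li and Lin [7], for strongly convex local costs, has a time constant proportional to the inverse spectral gap. This is of order $r^{-2}$ for networks with range $r$. The order $r^{-1}$ of the diameter appears in a sublinear bound for time-averaged iterates [7, Lemma 1], and in methods with added acceleration [7, 8]. A square-root speedup is also known for the alternating-direction method of multipliers on a particular consensus problem [9]. None of these rates depends on where the informed sensors lie.

The present paper asks which placements make the unmodified D-LMS algorithm fast. The multipliers turn the error into a wave, which informed sensors absorb. For grids and dense geometric graphs with white Gaussian regressors, this leads to three results, stated in terms of the blind sets of Definition 1.

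1. The optimally tuned worst-case forgetting time has order $r^{-1}$, $r^{-4/3}$, or $r^{-2}$ under three explicit geometric conditions (Proposition 9). The lower bounds hold for every step-size and penalty coefficient.
2. In the absence of a blind mode, the lag error in tracking a random walk over ideal links is $O(r^{-1})$, even where forgetting is slower. This order is optimal if there is a blind spot (Proposition 11).
3. A blind spot forces both quantities to be $\Omega(r^{-2})$ for diffusion LMS with symmetric weights and a locally stable step-size (Proposition 12).

Several tools are borrowed from the theory of damped waves. The condition that every ray meet the damping region is the geometric control condition [10, 11], and its combination with a small viscosity is studied in [12]. Observability of eigenfunctions on a rectangle goes back to [13]. The waves trapped in a corridor are those of [14, 15], and [15] derives decay estimates from Schrödinger observability. We also use narrowband observability tests [16], a cutoff argument of Wei [17], and a graph-to-continuum comparison in the style of [18]. To our knowledge, the connection with adaptive networks, the exponent $4/3$, and the tracking bound are new.

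Section 2 gives the model and Section 3 the preliminary estimates. Section 4 contains the main results, and Section 5 illustrates them.

*Notation.* For vectors with $J$ blocks in $\mathbb C^p$, set $\langle u,v\rangle:=J^{-1}\sum_j u_j^*v_j$ and $\|u\|_H^2:=\langle u,Hu\rangle$. Functions on $Q:=[0,1]^2$ carry the $L^2$ norm, and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants depend only on the field in (a3) below. All statements are for sufficiently small $r$.

## 2. Network Model and Problem Statement

Sensors $j=1,\dots,J$ occupy positions $x_j\in Q$. Two sensors are neighbors if their distance is at most $r$. Let $\mathcal N_j$ be the neighborhood of sensor $j$, and $L$ the graph Laplacian.

**(a1)** *The square is partitioned into cells $V_j$ of area $1/J$, in one of two ways.*

- *Grid: $J=r^{-2}$, and $V_j$ is the square of side $r$ centered at $x_j$. Set $\nu:=4$.*
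- *Dense geometric graph: every point of $V_j$ is within $r^2$ of $x_j$. Set $\nu:=\pi r^2J$.*

For independent uniform positions, with probability tending to one there is an equal-area partition with each $V_j$ within $C(\log J)^{3/4}J^{-1/2}$ of $x_j$ [19, 20]. Hence (a1) covers random geometric graphs with $Jr^4\ge C^2(\log J)^{3/2}$.

Comparing areas shows that the largest degree lies in $[\nu/2,2\nu]$. Therefore
$$K_0:=\frac{L\otimes I_p}{8\nu}\qquad\text{satisfies}\qquad \tfrac1{16}\le\|K_0\|\le\tfrac12. \tag{1}$$

**(a2)** *Sensor $j$ observes $d_j(t)=h_j^T(t)s_0(t-1)+n_j(t)$, where $s_0(t)\in\mathbb R^p$. The regressor $h_j(t)$ is zero-mean Gaussian with covariance $R(x_j)$. The noise has zero mean and variance at most $\sigma^2$. Regressors and noises are mutually independent across space and time, and independent of the parameter and the initial estimates.*

**(a3)** *The field $R$ does not depend on $r$. There is a continuous field $S$ with $0\preceq S(x)\preceq R(x)\preceq I_p$ and $\ker S(x)=\ker R(x)$ for all $x$. No nonzero vector lies in all these kernels.*

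Continuous fields qualify with $S=R$. Fields $R=\sum_i1_{\Omega_i}R_i$ with relatively open sets $\Omega_i$ also qualify: replace each indicator by $\min\{1,\operatorname{dist}(x,Q\setminus\Omega_i)\}$ to obtain $S$.

Repeated reflection in the sides of $Q$ folds the plane onto $Q$. A *billiard trajectory* is the image of a straight line under this folding. A *mode* is a nonzero function $\sum_kv_k\cos(\pi k_1x_1)\cos(\pi k_2x_2)$, with vector coefficients $v_k$, in which all $k\in\mathbb Z_{\ge0}^2$ have the same length.

**Definition 1.** Suppose that $R(x)v=0$ throughout a set, for a fixed $v\ne0$. The set is a *blind spot* if it is open and nonempty, and a *blind ray* if it is a billiard trajectory. It is a *blind corridor* if it consists of all points within some positive distance of a billiard trajectory. A *blind mode* is a mode $f$ with $R(x)f(x)=0$ for all $x$.

**Remark 2.** Modes are analytic. Hence there is no blind mode if $R$ is nonsingular at some point, and in particular if $p=1$. There is also none if $R=\sum_i1_{\Omega_i}R_i$ with constant $R_i\succeq0$, since $R_if=0$ on $\Omega_i$ forces $R_if=0$ everywhere.

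With step-size $\mu>0$, penalty coefficient $c>0$, and $p_j(-1)=0$, the D-LMS recursions [2, Algorithm 2] are
$$
\begin{aligned}
p_j(t)&=p_j(t-1)+c\sum_{i\in\mathcal N_j}\big(s_j(t)-s_i(t)\big),\\
s_j(t+1)&=s_j(t)+\mu\Big[2h_j(t+1)\big(d_j(t+1)-h_j^T(t+1)s_j(t)\big)-p_j(t)-c\sum_{i\in\mathcal N_j}\big(s_j(t)-s_i(t)\big)\Big].
\end{aligned}\tag{2}
$$
The problem is to determine how fast (2) can be made by the choice of $\mu$ and $c$.

## 3. Analysis Preliminaries

### 3.1. Error-Form D-LMS as a Damped Wave

Let $\mathcal R:=\operatorname{bdiag}(R(x_1),\dots,R(x_J))$ and $\theta:=8\nu\mu c$. Define
$$K:=\theta K_0,\qquad B:=K^{1/2},\qquad D:=2\mu\mathcal R,\qquad \Gamma:=D+K.$$
Stack the errors $y_j(t):=s_j(t)-s_0(t)$, and put $w(t):=B\sum_{\tau=0}^ty(\tau)$. Then (2) becomes
$$y(t+1)=(I-\Gamma)y(t)-Bw(t)+\xi(t+1),\qquad w(t+1)=w(t)+By(t+1), \tag{3}$$
where
$$\xi_j(t)=2\mu\big[R(x_j)-h_j(t)h_j^T(t)\big]y_j(t-1)+2\mu h_j(t)n_j(t)-\big[s_0(t)-s_0(t-1)\big]. \tag{4}$$

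Let $Y(t)$ map $y(0)$ to $y(t)$ when $\xi=0$. By linearity,
$$y(t)=Y(t)y(0)+\sum_{\tau=1}^tY(t-\tau)\xi(\tau). \tag{5}$$
The transform $\hat Y(z):=\sum_{t\ge0}Y(t)z^{-t}$ satisfies
$$M(z)\hat Y(z)=zI,\qquad M(z):=(z-1)I+\Gamma+\frac z{z-1}K. \tag{6}$$
In particular, every $Y(t)$ is symmetric. If $y(t)=Y(t)y_0$ is extended by zero to $t<0$, then
$$y(t+2)-2y(t+1)+y(t)+\Gamma[y(t+1)-y(t)]+Ky(t+1)=(1_{t=-2}-1_{t=-1})y_0. \tag{7}$$
This is a wave equation with two kinds of damping. The data act through $D$, only at informed sensors. The penalty acts through $K$ everywhere, but weakly on smooth signals.

### 3.2. Performance Metrics

Run (2) twice on the same data from different deterministic initial estimates. The difference $\tilde y(t)$ of the estimates obeys (3), with only the first term of (4) present. The *forgetting time* $T(\mu,c)$ is the least $T$ such that
$$E\|\tilde y(t)\|^2\le\tfrac14\|\tilde y(0)\|^2\qquad\text{for all }t\ge T\text{ and all }\tilde y(0).$$
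Set $T^\star:=\inf_{\mu,c>0}T(\mu,c)$. Additive link noise common to both runs cancels in $\tilde y$, so results on $T$ also apply to the noisy-link version [2, Algorithm 1].

Tracking is measured by the network mean-square deviation $\mathrm{MSD}(t):=E\|y(t)\|^2$.

### 3.3. Narrowband Network Signals

Let $\iota u$ be the function equal to $u_j$ on $V_j$. The map $\iota$ is an isometry, and $\iota^*$ takes cell averages. Let $A:=-\gamma^2r^2\Delta$ with Neumann boundary conditions, where $\gamma^2=1/32$ for the grid and $\gamma^2=1/64$ otherwise. Its eigenfunctions are the modes, with eigenvalues $(\pi\gamma r|k|)^2$. The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Under (a1), for all $u$ and all $f$ in the domain of $A$,*
$$|\langle u,K_0\iota^*f\rangle-\langle\iota u,Af\rangle|\lesssim\|u\|_{K_0}\|Af\|. \tag{8}$$
*The kernel of $K_0$ consists of the vectors $\mathbf 1\otimes v$, and all other eigenvalues are $\gtrsim r^2$.*

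**Lemma 4.** *Assume (a3) and that there is no blind mode. There are $\kappa,\delta_0>0$ such that $\int_Qf^*Sf\ge\kappa\|f\|^2$ in each of the following cases:*

*(i) $f$ is a mode;*

*(ii) there is no blind ray, and the lengths $|k|$ in the cosine expansion of $f$ lie in an interval of length $\delta_0$.*

Together they show that a narrowband, low-frequency signal on the network cannot avoid the sensors.

**Lemma 5.** *Assume (a1), (a3), and that there is no blind mode. For a sufficiently small constant $\varepsilon>0$, let*
$$\delta(\omega):=\frac{\varepsilon r^2}{r+\omega}.$$
*If there is no blind ray, $\delta(\omega):=\varepsilon r$ may be used instead. Suppose $\omega\ge0$ and $\omega^2\le\delta(\omega)$. Then the spectral projector $P$ of $K_0^{1/2}$ for any subset of $[\omega-\delta(\omega),\omega+\delta(\omega)]$ satisfies*
$$\|u\|\lesssim\|u\|_{\mathcal R}+\|u-Pu\|\qquad\text{for all }u. \tag{9}$$

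*Proof.* Since $\mathcal R\preceq I$, it suffices to prove $\|u\|_{\mathcal R}\gtrsim1$ for unit vectors $u=Pu$. Put $g:=\iota u$, $\delta:=\delta(\omega)$, and $\delta':=\delta/\sqrt\varepsilon\le r$. Let $\Pi$ project onto the eigenvalues of $A^{1/2}$ at distance more than $\delta'$ from $\omega$.

For the first choice of $\delta$, the integers $|k|^2$ present in $g-\Pi g$ differ by at most $4\sqrt\varepsilon/(\pi\gamma)^2<1$. For the second, the lengths $|k|$ differ by at most $2\sqrt\varepsilon/(\pi\gamma)\le\delta_0$. In both cases Lemma 4 applies to $g-\Pi g$.

The function $f:=(A-\omega^2)^{-1}\Pi g$ satisfies
$$\|f\|\le\frac{\|\Pi g\|}{\delta'\max(\omega,\delta')},\qquad\|Af\|\le\Big(1+\frac\omega{\delta'}\Big)\|\Pi g\|.$$
Also $\|(K_0-\omega^2)u\|\le\delta(2\omega+\delta)$ and $\|u\|_{K_0}\le\omega+\delta$. Applying (8) to $\|\Pi g\|^2=\langle g,(A-\omega^2)f\rangle$ gives
$$\|\Pi g\|\le\frac{3\delta}{\delta'}+C(\omega+\delta)\Big(1+\frac\omega{\delta'}\Big)\lesssim\sqrt\varepsilon+\sqrt r,$$
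where we used $\omega^2\le\delta$.

For small $\varepsilon$ and $r$ it follows that $\int g^*Sg\ge\kappa/4$. Uniform continuity of $S$ gives $\|u\|_{\mathcal R}^2\ge\int g^*Sg-o(1)$, which completes the proof. □

Call $\delta=\delta_r$ *admissible* if (9) holds, uniformly in $r$ and $\omega\ge0$, for the projectors onto $[\omega-\delta,\omega+\delta]\cap[0,\sqrt\delta]$. Only $\omega\le\sqrt\delta$ needs checking. For small $\varepsilon$, the following are admissible:
$$
\delta=\begin{cases}
\varepsilon r&\text{if there is no blind mode and no blind ray},\\
\varepsilon r^{4/3}/2&\text{if there is no blind mode},\\
\varepsilon r^2&\text{always}.
\end{cases}\tag{10}
$$
The first two cases follow from Lemma 5, because $\omega^2\le\delta\le\delta(\omega)$ for $\omega\le\sqrt\delta$. In the third, Lemma 3 leaves only vectors $\mathbf 1\otimes v$ in the range of $P$, and $\int_QS\succ0$ by (a3).

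## 4. Performance Analysis of D-LMS

Assumptions (a1)–(a3) are in force throughout this section.

### 4.1. Mean and Mean-Square Convergence

The next lemma, proved in Appendix C, converts an admissible bandwidth into a decay rate.

**Lemma 6.** *Let $\theta=1$, let $\delta$ be admissible, and let $\delta\le\mu\le r$. Then*
$$\|Y(t)\|\le C\exp\Big(-\frac{\delta^2t}{C\mu}\Big),\qquad\sum_{t\ge0}\|Y(t)u\|_\Gamma^2\le2\|u\|^2\quad\text{for all }u. \tag{11}$$

**Proposition 7.** *Let $c=1/(8\nu\mu)$. Choose $\mu=r$, $\mu=r^{4/3}$, or $\mu=r^2$ in the three respective cases of (10). Then*
$$E\|\tilde y(t)\|^2\le Ce^{-\mu t/C}\|\tilde y(0)\|^2,$$
*and hence $T(\mu,c)\lesssim1/\mu$.*

*Proof.* In each case $\delta\asymp\mu$, so $\|Y(t)\|^2\le C\rho^t$ with $1-\rho\gtrsim\mu$. The first term of (4) is a martingale difference. Its mean square is $\lesssim\mu^2m(t-1)$, where $m(t):=E\|\tilde y(t)\|^2$. By (5),
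$$m(t)\le C\rho^tm(0)+C\mu^2\sum_{\tau=1}^t\rho^{t-\tau}m(\tau-1).$$
Induction gives $m(t)\le C(\rho+C\mu^2)^tm(0)$, and $C\mu^2\le(1-\rho)/2$ for small $r$. □

Thus the scaling $1-\kappa\mu$ of the convergence factor, found in [2] for a fixed network as $\mu\to0$, holds at these step-sizes with a constant independent of the network size.

### 4.2. Optimality of the Exponents

The exponent $4/3$ has a simple interpretation. A wave of wavenumber $k$ running along a corridor diffracts out of it after about $k/r$ iterations. The penalty damps it after about $(rk)^{-2}$ iterations. The longest-lived wave balances the two, so $k\asymp r^{-1/3}$.

The next lemma, proved in Appendix D, makes this rigorous for all tunings at once.

**Lemma 8.** *There is a constant $\varepsilon_0>0$ with the following property. Let $\phi$ be a real unit vector with $\mathcal R\phi=0$, and suppose that, for some $\omega_0\ge0$,*
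$$|\langle u,(K_0-\omega_0^2)\phi\rangle|\le e_1\|u\|+e_2\|u\|_{K_0}\qquad\text{for all }u. \tag{12}$$
*If $T_0\ge1$ and*
$$\omega_0^2T_0+\min(T_0,\omega_0^{-1})\big(e_1T_0+e_2\sqrt{T_0}\big)\le\varepsilon_0, \tag{13}$$
*then $T(\mu,c)>T_0$ for all $\mu,c>0$.*

**Proposition 9.** *Under (a1)–(a3):*

*(i) if there is a blind spot, but no blind ray and no blind mode, then $T^\star\asymp r^{-1}$;*

*(ii) if there is a blind corridor but no blind mode, then $T^\star\asymp r^{-4/3}$;*

*(iii) if there is a blind mode, then $T^\star\asymp r^{-2}$.*

*Proof.* The upper bounds are in Proposition 7. For the lower bounds, suppose $f$ is in the domain of $A$, with $\|f\|\asymp1$ and $r\|\nabla f\|_\infty\to0$. Then $\|\iota^*f\|\asymp1$. By (8), the normalization of $\iota^*f$ satisfies (12) with
$$e_1\lesssim\|(A-\omega_0^2)f\|,\qquad e_2\lesssim\|Af\|. \tag{14}$$
Below, $\varepsilon'$ is a sufficiently small constant.

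(i) Take $f=v\psi$, where $\psi\ge0$ is a smooth bump compactly supported in the blind spot and in the interior of $Q$. For small $r$ we have $\mathcal R\iota^*f=0$. With $\omega_0=0$, (14) gives $e_1,e_2\lesssim r^2$. Thus (13) holds for $T_0=\varepsilon'/r$.

(ii) Unfold the central trajectory of the corridor to a line. Its direction is rational, since otherwise the trajectory would be dense, contradicting (a3). Let $m$ be a primitive integer vector along the line, and let $m'$ be its rotation by a right angle.

Choose a smooth, nonzero, 2-periodic $\psi\ge0$ such that, modulo $(2\mathbb Z)^2$, the function $\psi(m'\cdot x)$ is supported within half the corridor's radius of the line. Put $l:=\lceil r^{-1/3}\rceil$ and
$$F(x):=\psi(m'\cdot x)\cos(\pi l\,m\cdot x),\qquad f(x):=v\sum_{\pm,\pm}F(\pm x_1,\pm x_2).$$
The function $f$ is smooth, and is even and 2-periodic in each coordinate, so it lies in the domain of $A$. Its support ensures $\mathcal R\iota^*f=0$ for small $r$.

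In the expansion of $\|f\|^2$, a cross term is nonnegative if its two cosines coincide, and tends to zero as $l\to\infty$ otherwise. Hence $\|f\|\asymp1$. Moreover $r\|\nabla f\|_\infty\lesssim rl\to0$. Since $m\cdot m'=0$,
$$(-\Delta-\pi^2l^2|m|^2)F=-|m|^2\psi''(m'\cdot x)\cos(\pi l\,m\cdot x).$$
So (14) holds with
$$\omega_0=\pi\gamma rl|m|\asymp r^{2/3},\qquad e_1\lesssim r^2,\qquad e_2\lesssim r^{4/3}.$$
For $T_0=\varepsilon'r^{-4/3}$, the left side of (13) is $\lesssim\sqrt{\varepsilon'}$.

(iii) Let $f$ be a real blind mode, with $Af=\omega_0^2f$. By (a3) it is not constant, so $\omega_0\asymp r$. Let $\phi$ be the normalized vector of samples $f(x_j)$, so that $\mathcal R\phi=0$. In both cases of (a1), the samples differ from the cell averages by $O(r^2)$. Hence (8) yields (12) with $e_1\lesssim r^4$ and $e_2\lesssim r^2$. Then (13) holds for $T_0=\varepsilon'r^{-2}$. □

### 4.3. Tracking Performance in Steady State

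Consider now the random-walk model, one of the parameter models of [2].

**(a4)** *Links are ideal, the initial error has finite variance, and $s_0(t)=s_0(t-1)+\zeta(t)$. The increments are i.i.d. zero-mean Gaussian with covariance $qI_p$, and independent of the initial conditions.*

An increment of the parameter perturbs all sensors equally. The next lemma, proved in Appendix E, shows that such a perturbation excites the slow corridor waves too little to affect the order of its cumulative error.

**Lemma 10.** *Suppose there is no blind mode, and let $\mu=r$ and $\theta=1$. Then*
$$\sum_{t\ge0}\|Y(t)(\mathbf 1\otimes v)\|^2\lesssim|v|^2/r.$$

**Proposition 11.** *Assume (a1)–(a4).*

*(i) If there is no blind mode, D-LMS with $\mu=r$ and $c=1/(8\nu r)$ achieves*
$$\limsup_{t\to\infty}\mathrm{MSD}(t)\lesssim\sigma^2r+q/r.$$

*(ii) If there is a blind spot, every algorithm whose messages travel one hop per iteration has*
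$$\liminf_{t\to\infty}\mathrm{MSD}(t)\gtrsim q/r.$$

*When both hypotheses hold and $q\ge\sigma^2r^2$, D-LMS is therefore optimal up to a constant factor.*

*Proof.* (i) The three terms of (4) are mutually uncorrelated martingale differences, so their contributions to (5) add in mean square. By Lemma 10, the parameter increments contribute $O(q/r)$. This is the lag error.

The observation noise term has covariance at most $2\mu\sigma^2D$. By the symmetry of $Y(t)$ and (11), it contributes at most
$$\frac{2\mu\sigma^2}J\sum_t\operatorname{tr}\big(Y^T(t)DY(t)\big)\le4p\mu\sigma^2.$$

The remaining term contributes at most $C\mu^2\sum_\tau\|Y(t-\tau)\|^2\,\mathrm{MSD}(\tau-1)$. Lemma 6 with $\delta=\varepsilon r^{4/3}/2$ gives $\sum_t\|Y(t)\|^2\lesssim r^{-5/3}$. This convolution therefore has total weight $O(r^{1/3})\le1/2$. Hence the MSD is bounded, and taking upper limits proves (i).

(ii) Let $v$ be the unit vector associated with the blind spot. A fixed positive fraction of the sensors are more than $n\asymp1/r$ hops from every sensor outside the spot. Inside the spot, $h_j^Tv=0$ almost surely.

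For such a sensor, the last $n$ increments $v^T\zeta(\tau)$ are therefore independent of the pair $(s_j(t),s_0(t-n))$. This gives $E(v^Ty_j(t))^2\ge nq$ for $t\ge n$. □

### 4.4. Comparison with Diffusion LMS

Let $W$ be a symmetric stochastic matrix supported on the links and the diagonal, acting blockwise, and put $F:=I-D$. The mean error of diffusion LMS evolves by $FW$ or $WF$, according to the order of combination and adaptation. We assume $F\succeq0$, which holds whenever each stand-alone LMS filter is mean-square stable.

**Proposition 12.** *Under (a1)–(a3), suppose there is a blind spot. For every such $W$ and $\mu$, both forms of diffusion LMS have forgetting time $\gtrsim r^{-2}$. Under (a4), they also have $\liminf_t\mathrm{MSD}(t)\gtrsim q/r^2$.*

*Proof.* Take $\phi$ from the proof of Proposition 9(i). Then $F\phi=\phi$. Neighboring blocks of $\phi$ differ by $O(r)$, so $\langle\phi,(I-W)\phi\rangle\lesssim r^2$ and $\|W\phi-\phi\|\lesssim r$.

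The matrix $Z:=F^{1/2}WF^{1/2}$ is a symmetric contraction. Since $(1-s^t)^2\le2t(1-s)$ on $[-1,1]$,
$$\|Z^t\phi-\phi\|^2\le2t\langle\phi,(I-Z)\phi\rangle\lesssim tr^2.$$
Now $(FW)^t\phi=F^{1/2}Z^t\phi$ and $(WF)^t\phi=W(FW)^{t-1}\phi$. Both vectors are within $Cr\sqrt t$ of $\phi$. Jensen's inequality gives the first claim.

The matrices $(FW)^t$ and $(WF)^t$ are transposes of each other, and $\langle\phi,\mathbf 1\otimes v\rangle\gtrsim1$. Hence either one maps $\mathbf 1\otimes v$ to a vector of norm $\gtrsim1$ for $t\le\varepsilon'r^{-2}$. Summing the uncorrelated contributions of the parameter increments gives the second claim. □

## 5. Examples

The table applies the preceding propositions to three fields. In the first two, $p=1$ and $R$ is the indicator of the stated open region.

| Field | Geometry | $T^\star$ for D-LMS |
|---|---|---|
| A thin horizontal and a thin vertical strip, each crossing $Q$ | Blind spot, no blind ray | $\Theta(r^{-1})$ |
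| The strip $x_1<a$, with $0<a<1$ | Blind corridor | $\Theta(r^{-4/3})$ |
| $R=gg^T/2$, with $g=(\cos\pi x_2,-\cos\pi x_1)^T$ | Blind mode $(\cos\pi x_1,\cos\pi x_2)^T$ | $\Theta(r^{-2})$ |

A cross and a strip of equal area share the same graph and, asymptotically, the same collection of local covariances. Their exponents nevertheless differ, so no bound based only on these data is sharp for both. On a large enough network, a cross covering 1% of the square even forgets faster than a strip covering 99%.

For both regions, the lag error is $\Theta(q/r)$ with D-LMS at $\mu=r$, $\theta=1$, and $\Omega(q/r^2)$ with diffusion LMS.

## 6. Concluding Remarks

On the networks considered, the multipliers of D-LMS let errors travel as waves, and the layout of the informed sensors determines how quickly these are absorbed. The exponents $1$, $4/3$, and $2$ are attained by explicit tunings, and no choice of $\mu$ and $c$ improves them. Without a blind mode, the order of the tracking bound is unaffected by corridors.

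Proposition 9 does not classify every field. If there is no blind mode or corridor but there is a blind ray, such as one grazing the informed region, we prove only $T^\star\lesssim r^{-4/3}$, together with $T^\star\gtrsim r^{-1}$ when there is a blind spot. The lower bounds on $T^\star$ concern the worst-case forgetting time of (2), not its spectral radius or variants with averaging or restarts. Sparse random geometric graphs and steady-state errors under link noise are not treated.

## Appendices

### A. Proof of Lemma 3

It suffices to treat $p=1$ and finite cosine sums $f$. For these, all first and second derivatives have norm $\lesssim\|\Delta f\|$.

*Step 1: smoothing.* Extend $g:=\iota u$ by reflection, and let $G$ be its mollification at radius $r/4$. Folding does not increase distances and is at most four-to-one on small balls. By Cauchy–Schwarz,
$$\|g-G\|^2+r^2\|\nabla G\|^2\lesssim r^{-2}\iint_{x,x'\in Q,\ |x-x'|\le r/4}|g(x)-g(x')|^2\lesssim\|u\|_{K_0}^2. \tag{A.1}$$
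The last step holds because such points belong to equal or neighboring sensors, or to diagonal grid cells, which are two hops apart. Combining (A.1) with the Poincaré inequality for $G$ gives $\|u\|\lesssim\|u\|_{K_0}/r$ for zero-mean $u$. This proves the spectral claim.

*Step 2: one dimension.* For $0\le a\le r$, define
$$\ell_af(x):=\tfrac12\sum_\pm1_{\{x\pm a\in[0,1]\}}\big(f(x)-f(x\pm a)\big).$$
This operator is symmetric and has norm at most 2. Write $\ell_af=\tilde\ell_af-\varrho$, where $\tilde\ell_a$ multiplies the $k$th cosine coefficient by $1-\cos\pi ka$. The remainder is $\varrho(x)=\frac12(f(x)-f(a-x))$ on $[0,a]$, is analogous on $[1-a,1]$, and vanishes elsewhere.

The remainder has zero mean on each end interval. Since $f'(0)=f'(1)=0$, it also satisfies $\|\varrho\|\lesssim a^2\|f''\|$. Using the Poincaré inequality on the end intervals and $|1-\cos s-s^2/2|\le|s|^3/6$, we obtain
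$$\|\ell_aG\|\le a\|G'\|,\qquad\|\ell_af\|\lesssim a^2\|f''\|,\qquad\big|\langle G,\ell_af+\tfrac{a^2}2f''\rangle\big|\lesssim a^3\|G'\|\|f''\|. \tag{A.2}$$

*Step 3: two dimensions.* Let the displacement $h$ be uniform on the four grid steps, or on the disk of radius $r$, according to the case of (a1). Define
$$\mathcal Lf(x):=E\big[1_{\{x+h\in Q\}}(f(x)-f(x+h))\big].$$
Let $\chi_a$ indicate the two end intervals of length $a$. Averaging over the displacements $(\pm a,\pm b)$ gives the operator
$$\ell_a\otimes(1-\chi_b/2)+(1-\chi_a/2)\otimes\ell_b-\ell_a\otimes\ell_b, \tag{A.3}$$
and $\mathcal L$ is a mixture of these.

To bound the boundary terms, expand $G$ and $f$ in cosines of $x_1$, with coefficients $G_k(x_2)$ and $f_k(x_2)$. For $k\ge1$, any $\varphi\in H^1(0,1)$ satisfies $\sup|\varphi|^2\le\frac2k(k^2\|\varphi\|^2+\|\varphi'\|^2)$. Hence
$$|\langle G,\chi_b(x_2)\partial_1^2f\rangle|\lesssim b\sum_{k\ge1}k^2\sup|G_k|\sup|f_k|\lesssim b\|\nabla G\|\|\Delta f\|.$$
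The same holds with the coordinates exchanged. In the last term of (A.3), move $\ell_a$ onto $G$ and use the first two bounds of (A.2). Since $Eh_1^2/2=8\gamma^2r^2$, we conclude that
$$\|\mathcal Lf\|\lesssim\|Af\|,\qquad|\langle G,(\mathcal L-8A)f\rangle|\lesssim r\|\nabla G\|\|Af\|.$$
With (A.1), this gives
$$|\langle g,(\mathcal L-8A)f\rangle|\lesssim\|u\|_{K_0}\|Af\|. \tag{A.4}$$

*Step 4: return to the graph.* For the grid, $\mathcal L\iota=8\iota K_0$, so (A.4) is (8).

For a dense graph, the same identity holds for the operator $\mathcal L'$ whose kernel is $(\pi r^2)^{-1}$ on pairs of points whose sensors are within distance $r$. The kernels of $\mathcal L$ and $\mathcal L'$ differ only where $\big||x-x'|-r\big|\le2r^2$. Let $\mathcal E(\varphi)$ be $r^{-2}\iint|\varphi(x)-\varphi(x')|^2$ over such pairs in $Q$. The annulus has area $O(r^3)$ and $Q$ is convex, so
$$\mathcal E(\varphi)\lesssim r\min\big(\|\varphi\|^2,\,r^2\|\nabla\varphi\|^2\big).$$
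Splitting $g=(g-G)+G$ gives $\mathcal E(g)\lesssim r\|u\|_{K_0}^2$. Therefore
$$|\langle g,(\mathcal L'-\mathcal L)f\rangle|\lesssim\sqrt{\mathcal E(g)\mathcal E(f)}\lesssim\|u\|_{K_0}\|Af\|.$$
Together with (A.4), this proves (8). □

### B. Proof of Lemma 4

For $p=1$ these estimates are known consequences of the observability results in [10, 11, 13]. We give a direct proof that covers matrix fields.

Extend $f$ and $S$ by reflection to the torus $\mathbb R^2/(2\mathbb Z)^2$ with normalized measure, and expand them in the functions $e^{i\pi k\cdot x}$. We first find $\kappa_1>0$ such that
$$\int\varphi^*S\varphi\ge\kappa_1\|\varphi\|^2 \tag{B.1}$$
for trigonometric polynomials $\varphi$ with at most two frequencies in case (i), and with collinear frequencies in case (ii).

*Case (i).* The form in (B.1) depends only on the two coefficients $a,b$ and the frequency difference $m\ne0$. If it vanishes, then $S(x)(a+be^{i\pi m\cdot x})=0$ for all $x$. Since $S(-x)=S(x)$, this gives $S(x)b\sin(\pi m\cdot x)=0$. By (a3), $b=0$ and then $a=0$. So the form is positive definite for each $m$. As $|m|\to\infty$, it converges to $a^*(\int S)a+b^*(\int S)b$. This proves (B.1).

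*Case (ii).* With no blind ray, compactness gives a length $\lambda$ and a constant $\kappa_1>0$ such that the average of $S$ over any segment of length $\lambda$ is at least $\kappa_1I$. If the frequencies of $\varphi$ lie on a line, translating $\varphi$ perpendicularly to that line multiplies it by a unimodular constant. Averaging over such translations proves (B.1).

*Decomposition.* Choose a Hermitian trigonometric polynomial $\tilde S$ with $\|S-\tilde S\|_\infty\le\kappa_1/4$, whose frequencies have length at most $N\ge1$. Join two frequencies of $f$ if they are within distance $N$. Suppose that $\delta_0\le1/(8N)$ and that all frequencies of $f$ have length at least $\rho_0:=4N(N^2+1)$.

If $k$ and $k+m$ are joined, then $|2k\cdot m+|m|^2|\le\delta_0(2|k|+\delta_0)$, so $|k\cdot m|\le|k|/(4N)$. Two such integer vectors $m$ at the same $k$ have determinant at most $1/2$ in modulus, and are therefore parallel. Thus each connected component is collinear. In case (i) it also lies on a circle, so it has at most two points.

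Each component therefore satisfies (B.1). Distinct components are orthogonal for the form defined by $\tilde S$. Replacing $S$ by $\tilde S$ and back gives $\int f^*Sf\ge\kappa_1\|f\|^2/2$.

*Low frequencies.* Decrease $\delta_0$ below the gaps between distinct lengths $|k|\le\rho_0+1$. Every remaining $f$ then lies in one of finitely many eigenspaces of $A$. On each of these the form is positive definite, because there is no blind mode. □

### C. Proof of Lemma 6

Let $\Phi:(y,w)\mapsto(y^+,w^+)$ be the unforced map (3), with $w\in\operatorname{range}B$. For $X=(y,w)$, set $\|X\|_*^2:=\|y\|_{I-K}^2+\|w\|^2$. By (1), this norm is uniformly equivalent to the standard one, and $\Gamma\preceq I$.

From (3), $(I-K)(y^+-y)=-Dy-Bw^+$. Taking the real inner product with $2y^+$ gives the usual primal-dual energy identity (cf. [5, 7]):
$$\|\Phi X\|_*^2=\|X\|_*^2-\|y^+\|_\Gamma^2-\|y\|_D^2-\|y^+-y\|_{I-\Gamma}^2. \tag{C.1}$$
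Since $\|(u,Bu)\|_*=\|u\|$, summing (C.1) proves the second bound in (11).

*Resolvent bound.* Let $|z|=1$, $\|X\|_*=1$, and $\eta:=\|(z-\Phi)X\|_*$. We claim that $\eta\gtrsim\delta^2/\mu$. We may assume $\eta\le\mu$. By (C.1), $\|y^+\|_\Gamma^2\le2\eta$. Since $y^+=zy+O(\eta)$,
$$\|y\|_K^2\lesssim\eta,\qquad\|y\|_{\mathcal R}^2\lesssim\eta/\mu,\qquad\|Dy\|^2\lesssim\mu\eta. \tag{C.2}$$
By conjugation, take $z=e^{i\vartheta}$ with $0\le\vartheta\le\pi$. Set $\omega:=2\sin(\vartheta/2)$ and $w':=e^{-i\vartheta/2}w$. Then
$$i\omega w'=By+O(\eta),\qquad i\omega y=-Bw'-e^{-i\vartheta/2}\Gamma y+O(\eta). \tag{C.3}$$

The nonzero eigenvalues of $B$ are $\gtrsim r\ge\mu$. Solve for $w'$ from the first equation on eigenvalues below $\omega$, and from the second on the others. This gives $\|w\|\lesssim\|y\|+\eta/r$, and so
$$1\lesssim\|y\|+\eta/r. \tag{C.4}$$

Equations (C.3) also give
$$(B\mp\omega)(y\pm iw')=\mp ie^{-i\vartheta/2}\Gamma y+O(\eta).$$
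Let $\Pi$ be the spectral projector of $B$ for $[0,\sqrt\delta]$. The vector $y$ is the average of $y\pm iw'$, and $|\beta-\omega|\le\beta+\omega$ for each eigenvalue $\beta$. Hence, by (C.2),
$$\|(B-\omega)\Pi y\|\le\|Dy\|+\sqrt\delta\,\|y\|_K+C\eta\lesssim\sqrt{\mu\eta}.$$
Also $\|y-\Pi y\|\le\|y\|_K/\sqrt\delta\lesssim\sqrt{\eta/\delta}$. Admissibility now yields
$$\|y\|\lesssim\sqrt{\eta/\mu}+\sqrt{\eta/\delta}+\sqrt{\mu\eta}/\delta\lesssim\sqrt{\mu\eta}/\delta.$$
Since $\eta/r\le\sqrt{\mu\eta}/\delta$, (C.4) proves that $\eta\ge\eta_0:=\delta^2/(C\mu)$.

*Decay.* We use a discrete form of the argument in [17]. Let $X(t):=\Phi^tX(0)$, $\chi(t):=\max\{0,\min(t,2n-t)\}$, and $V(t):=\chi(t)X(t)$. Then
$$V(t+1)-\Phi V(t)=(\chi(t+1)-\chi(t))X(t+1).$$
Parseval's identity and the monotonicity of $\|X(t)\|_*$ give
$$\eta_0^2\,\frac{n^3}3\|X(2n)\|_*^2\le\eta_0^2\sum_t\|V(t)\|_*^2\le2n\|X(0)\|_*^2.$$
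With $n=\lceil5/\eta_0\rceil$, the norm is at least halved every $2n$ iterations. This proves the first bound in (11). □

### D. Proof of Lemma 8

We may assume $T(\mu,c)<\infty$. By Jensen's inequality, $\|Y(t)\|\le1/2$ for $t\ge T(\mu,c)$.

*A priori bounds.* Since $Y(t)$ is bounded, (6) shows that $M(z)$ is invertible for real $z<-1$. It is symmetric, and negative definite as $z\to-\infty$, so $M(-1)\preceq0$. Equivalently,
$$H:=I-\Gamma/2-K/4\succeq0.$$
In particular $\|K\|\le4/3$, and $\theta\le22$ by (1).

Let $y(t):=Y(t)\phi$, extended by zero to $t<0$. Put $\bar y(t):=\frac12(y(t)+y(t+1))$ and $\bar w(t):=w(t)-\frac12By(t)$. For $t\ge0$, (3) gives
$$\bar y=Hy-\tfrac12B\bar w,\qquad\bar w^+-\bar w=B\bar y,\qquad H(y^+-y)=-\Gamma\bar y-\tfrac12B(\bar w^++\bar w).$$
By the last two identities, $\|y\|_H^2+\|\bar w\|^2$ decreases by $2\|\bar y\|_\Gamma^2$ at each step. Because $0\preceq H+K/4\preceq I$, this quantity is initially at most 1, and by the first identity it dominates $\|\bar y\|^2$. Including $\bar y(-1)=\phi/2$, we obtain
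$$\|\bar y(t)\|\le1,\qquad\sum_{t\ge-1}\|\bar y(t)\|_K^2\le1. \tag{D.1}$$

*Comparison with an oscillator.* Put $\omega:=\sqrt\theta\,\omega_0=\sin\alpha$, where $0\le\alpha\le1/8$ if $\varepsilon_0$ is small. The scalar version of (7) with $K=\Gamma=\omega^2$ has characteristic roots $e^{\pm i\alpha}\cos\alpha$. Its fundamental solution, and its solution for $y_0=1$, are respectively
$$k(t)=(\cos\alpha)^{t-1}\frac{\sin t\alpha}{\sin\alpha},\qquad b(t)=(\cos\alpha)^{t-1}\cos((t+1)\alpha).$$
Here $k(t)=t$ if $\alpha=0$, and always $|k(t)|\le\min(t,1/\omega)$. Let $\bar b(t):=\frac12(b(t)+b(t+1))$.

Average (7) over two consecutive times and take the inner product with $\phi$. Since $D\phi=0$,
$$\langle\phi,\bar y(t)\rangle-\bar b(t)=-\sum_{\tau=-2}^{t-2}k(t-1-\tau)\big\langle(K-\omega^2)\phi,\,2\bar y(\tau+1)-\bar y(\tau)\big\rangle.$$
By (12), $|\langle(K-\omega^2)\phi,u\rangle|\le\theta e_1\|u\|+\sqrt\theta\,e_2\|u\|_K$. With (D.1), Cauchy–Schwarz, and $\theta\le22$, it follows for $t\ge1$ that
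$$|\langle\phi,\bar y(t)\rangle-\bar b(t)|\lesssim\min(t,\omega_0^{-1})\big(e_1t+e_2\sqrt t\big). \tag{D.2}$$

*Choice of time.* If $\alpha(T_0+3)\le1/4$, take $t=\lceil T_0\rceil$. Otherwise, take the first $t\ge T_0$ for which $(t+1)\alpha$ is within $\alpha$ of a multiple of $\pi$. In both cases $t\lesssim T_0$. The numbers $\cos((t+1)\alpha)$ and $\cos((t+2)\alpha)$ then have the same sign and modulus at least $\cos(1/4)$.

By (13), $(\cos\alpha)^t\ge1-C\varepsilon_0$, and the right side of (D.2) is $O(\varepsilon_0)$. For small $\varepsilon_0$ we get $\|\bar y(t)\|>1/2$. Hence $T(\mu,c)>t\ge T_0$. □

### E. Proof of Lemma 10

Let $y_0:=\mathbf 1\otimes v$ with $|v|=1$. By Lemma 6, $Y(t)$ decays exponentially. By Parseval's identity, it suffices to show that $\int_0^\pi\|\hat Y(e^{i\vartheta})y_0\|^2d\vartheta\lesssim1/r$.

Write $z=e^{i\vartheta}$ and $\omega=|z-1|$. For a fixed real vector $g$, let $u:=\hat Y(z)g$. By (11),
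$$\int_0^\pi\|u\|_\Gamma^2\,d\vartheta\lesssim\|g\|^2. \tag{E.1}$$
Multiplying (6) by $1-z^{-1}$ gives $(K-\omega^2)u=(1-z^{-1})(zg-\Gamma u)$. The matrix $(1-z^{-1})(B+\omega)^{-1}$ is a contraction commuting with $B$. So if $P$ is the spectral projector of $B$ for $[\omega-\delta,\omega+\delta]$, then
$$\|u-Pu\|\le\frac{\|Du\|}\delta+\Big(1+\frac\omega\delta\Big)\|u\|_K+\|(B-\omega)^{-1}(I-P)g\|. \tag{E.2}$$
We also use $\|u\|_{\mathcal R}^2=\|u\|_D^2/(2r)$ and $\|Du\|^2\le2r\|u\|_D^2$. Lemma 5 applies with $\delta=\varepsilon r^2/(r+\omega)$ for all $\omega\le\omega_1:=\sqrt{\varepsilon/2}\,r^{2/3}$.

*Range $\omega\le r$.* Take $g=y_0$. Here $\delta\asymp r$, so (9) and (E.2) give
$$\|u\|^2\lesssim r^{-1}\|u\|_\Gamma^2+r^{-2}.$$
By (E.1), the integral over this range is $O(1/r)$.

For the other ranges, take $g=Dy_0$, so that $\|g\|\le2r$. Since $Ky_0=0$, we have $M(z)y_0=(z-1)y_0+g$, and thus
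$$(z-1)\hat Y(z)y_0=zy_0-u.$$
Because $\int_{\omega>r}\omega^{-2}d\vartheta\lesssim1/r$, it remains to bound the integral of $\|u\|^2/\omega^2$.

*Range $r<\omega\le\omega_1$.* Here $\delta\asymp r^2/\omega$, and (9) and (E.2) give
$$\frac{\|u\|^2}{\omega^2}\lesssim r^{-3}\|u\|_\Gamma^2+\omega^{-2}\|(B-\omega)^{-1}(I-P)g\|^2.$$
By (E.1), the first term integrates to $O(1/r)$. In the second, the component of $g$ at an eigenvalue $\beta$ of $B$ has weight
$$\frac{1_{\{|\beta-\omega|>\delta\}}}{\omega^2(\beta-\omega)^2}\lesssim\min\Big(r^{-4},\ \frac1{r^2(\beta-\omega)^2}\Big).$$
Since $d\vartheta\asymp d\omega$ here, this weight integrates to $O(r^{-3})$, uniformly in $\beta$. The second term therefore contributes $O(r^{-3}\|g\|^2)=O(1/r)$.

*Range $\omega>\omega_1$.* Use (E.2) with $\delta=\omega/2$, together with $\|Pu\|\le2\|u\|_K/\omega$. Then
$$\frac{\|u\|^2}{\omega^2}\lesssim\omega_1^{-4}\big(\|u\|_\Gamma^2+r^2\big).$$
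By (E.1), the integral over this range is $O(r^{-2/3})$. Adding the three ranges proves the lemma. □
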